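# The Price of Simultaneous Decoding in Deterministic Identification over Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colomer, Deppe, Boche and Winter placed the deterministic identification (DI) capacity of a classical-quantum channel with finite-dimensional output between $d/4$ and $d/2$, where $d$ is the lower Minkowski dimension of the square roots of the output states. Their lower bound uses tests that need not be jointly measurable, and they asked what happens when a single measurement must serve all messages. We show that such simultaneous decoders always achieve $d/4$, and that no larger constant holds in all output dimensions. For every integer $k\ge3$ there is a channel with $d=4k$, DI capacity $2k$, and simultaneous DI capacity exactly $k+1$. These channels belong to a two-parameter family for which we determine three capacities, each with a strong converse: for non-adaptive product measurements, for one arbitrary collective measurement, and for unrestricted decoders. All three can differ. The main tool is a bound on the sensitivity of an arbitrary measurement to the small eigenvalues of a product state.

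## I. Introduction

In identification [3], the receiver does not decode the message. It only tests whether one message of its choice was sent. With deterministic encoders and infinitely many input letters, the number $N$ of messages identifiable in $n$ channel uses can grow as $\log N\sim Rn\log n$ [2], [4]. A quantum output raises a further issue, because the tests for different messages may be incompatible. Löber [5] therefore introduced simultaneous codes, in which one measurement answers all queries.

**Definition I.1.** An $(n,N,\lambda_1,\lambda_2)$-*DI code* for a classical-quantum (cq) channel $W:\mathcal X\to\mathcal S(B)$ consists of words $u_1,\dots,u_N\in\mathcal X^n$ and operators $0\le E_a\le\mathbb 1$ on $B^n$ with
$$\operatorname{Tr}W_{u_a}E_a\ge1-\lambda_1,\qquad \operatorname{Tr}W_{u_a}E_b\le\lambda_2\quad(a\ne b),$$
where $W_{x^n}=W_{x_1}\otimes\dots\otimes W_{x_n}$. It is *simultaneous* if every $E_a$ is a sum of elements of one POVM $M$. It is a *product code* if moreover $M=T^{(1)}\otimes\dots\otimes T^{(n)}$, where the factors may depend on the position and on $n$.

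With $N_{\rm DI}$ the largest code size, the capacity is
$$\dot C_{\rm DI}(W)=\inf_{\lambda_1,\lambda_2>0}\liminf_{n\to\infty}\frac{\log N_{\rm DI}(n,\lambda_1,\lambda_2)}{n\log n}.$$
The capacities $\dot C^{\rm sim}_{\rm DI}$ and $\dot C^{\rm prod}_{\rm DI}$ are defined likewise. Put $\widetilde{\mathcal X}=W(\mathcal X)$. For a POVM $T$ on $B$, let $\widehat{\mathcal X}=T(\widetilde{\mathcal X})$ be the set of outcome distributions. Square roots of sets are taken elementwise.

**Theorem I.2** (Colomer *et al.* [1], [2]). *Let $B$ be finite-dimensional and $d=\underline d_M\big(\sqrt{\widetilde{\mathcal X}}\big)$. Then*
$$\tfrac14d\le\dot C_{\rm DI}(W)\le\tfrac12d,\qquad \dot C^{\rm sim}_{\rm DI}(W)\ge\tfrac14\,\underline d_M\Big(\sqrt{\widehat{\mathcal X}}\Big).$$
*For all $\lambda_1+\lambda_2<1$, the limit superior of $\log N_{\rm DI}/(n\log n)$ is at most $\frac12\overline d_M\big(\sqrt{\widetilde{\mathcal X}}\big)$.*

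The bound $d/4$ is the main consequence of the Quantum Hypothesis Testing Lemma of [1]. That paper ends with three questions. Can the two dimensions above differ for every $T$? Can simultaneity reduce the capacity? Is there a converse for simultaneous codes in terms of $\widehat{\mathcal X}$?

Later work raised the constant $\frac14$ to $\frac12$ for Gaussian, Bernoulli and related classical channels, using multi-layer codes [6], [7]. For randomized identification over cq-channels, simultaneity costs nothing [5], [8]. For a noiseless quantum channel with arbitrary input states it costs a factor of two [9], and product measurements on the depolarizing channel are studied in [10]. These three results concern the doubly exponential scale.

We determine the worst case for DI. Section IV shows that every cq-channel with finite-dimensional output satisfies
$$\tfrac14d\le\dot C^{\rm prod}_{\rm DI}\le\dot C^{\rm sim}_{\rm DI}\le\dot C_{\rm DI}\le\tfrac12d.\tag{1}$$
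Our main result, in Section V, gives for all integers $k\ge3$ and $m\ge1$ a channel for which, with $\mu=m/(2k)$,
$$\begin{aligned}\dot C^{\rm prod}_{\rm DI}&=\max\{k+1,\ \mu+1+\tfrac1k\},\\ \dot C^{\rm sim}_{\rm DI}&=\max\{k+1,\ \mu+2\},\\ \dot C_{\rm DI}&=k+1+\mu=\tfrac12d.\end{aligned}\tag{2}$$
For $\mu=k-1$ this reads $\dot C^{\rm sim}_{\rm DI}=\frac14d+1$ with $d=4k$. So the constant $\frac14$ of [1] is exactly the best universal constant for simultaneous decoders. For $\mu>k-1$, collective measurements beat every product measurement.

The difficulty is the converse for collective measurements. A tester who knows an eigenvector can resolve a small eigenvalue very finely, whereas a fixed measurement on one system does so only for few eigenvectors. Measuring identical copies jointly can remove this limitation [11], and a code can correlate its letters in far more ways than by repetition. Section III bounds what all such correlations can achieve. Section VI concludes.

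## II. Preliminaries

All Hilbert spaces are finite-dimensional, and POVMs have finitely many outcomes. We write $T(\rho)$ for the outcome distribution of $T$ on $\rho$. For states or probability vectors let $h(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2$. We use the standard inequalities
$$h(\rho,\sigma)^2\le\|\rho-\sigma\|_1\le2h(\rho,\sigma),\qquad h\Big(\bigotimes_i\rho_i,\bigotimes_i\sigma_i\Big)^2\le\sum_ih(\rho_i,\sigma_i)^2.\tag{3}$$

The dimensions $\underline d_M(F)$ and $\overline d_M(F)$ are the lower and upper limits of $\log\Gamma_\delta(F)/\log(1/\delta)$ as $\delta\to0$. Here $\Gamma_\delta$ is the covering number or, equivalently, the largest size of a $\delta$-separated subset.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimensions and on parameters fixed before $n\to\infty$. Fix an informationally complete POVM $T^0$ on $B$ with positive definite elements. Its outcome probabilities are bounded below, so
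$$h(T^0(\rho),T^0(\sigma))\asymp\|\rho-\sigma\|_1.\tag{4}$$

Let $H=\mathbb C^{k+2}$, and let $\mathbb P$ be its set of pure states, with metric $\varrho(\chi,\zeta)=\sqrt{1-|\langle\chi|\zeta\rangle|^2}$. Each projective subspace $\Sigma\subseteq\mathbb P$ carries its uniform probability measure. If $\Sigma$ has complex dimension $p$, a ball of radius $R\le1$ centred in $\Sigma$ has measure $R^{2p}$. The space $\mathbb P$ has dimension $k+1$, and a hyperplane has dimension $k$. For $\chi\in\mathbb P$ and $0\le\epsilon\le\frac12$ set
$$\pi_\chi=\frac{\mathbb 1-|\chi\rangle\langle\chi|}{k+1},\qquad\omega=\frac{\mathbb 1}{k+2},\qquad\pi_{\chi,\epsilon}=(1-\epsilon)\pi_\chi+\epsilon\,\omega.$$

## III. Measurement Sensitivity Lemma

We first need an inequality of reverse hypercontractive type, in the spirit of [12], [13]. Its two-point case is Stolarsky's inequality for the identric mean [14]. Write $\operatorname{tr}$ for the normalized trace.

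**Lemma III.1.** *Let $A\ge0$ act on $H_1\otimes\dots\otimes H_n$, and let $v=v_1\otimes\dots\otimes v_n$ have independent, uniformly random unit factors. Then*
$$\mathbb E\ln\langle v|A|v\rangle\ge\tfrac32\ln\operatorname{tr}A^{2/3}.$$

*Proof.* By monotone convergence we may assume $A>0$.

*Two numbers.* For $x_1,x_2>0$ and $t$ uniform on $[0,1]$, we claim
$$\mathbb E\ln\big(tx_1^{3/2}+(1-t)x_2^{3/2}\big)\ge\tfrac32\ln\tfrac{x_1+x_2}2.\tag{5}$$
By homogeneity take $x_{1,2}=e^{\pm2z}$ with $z>0$. The difference of the two sides is $3z\coth3z-1-\frac32\ln\cosh2z$. It tends to $0$ as $z\to0$, and its derivative is
$$\frac{3}{\sinh^23z}\Big(\sinh2z+\tfrac12\tanh2z-3z\Big).$$
The bracket vanishes at $0$ and has derivative $2\cosh2z+\cosh^{-2}2z-3\ge0$, by the AM–GM inequality. This proves (5).

*One system.* If $A$ has eigenvalues $x_a^{3/2}$, then $\langle v|A|v\rangle=\sum_at_ax_a^{3/2}$ with $(t_a)$ uniform on the simplex. Given all weights except $t_1,t_2$, this sum is $c+sY$, where $c,s\ge0$ and $Y$ is distributed as the argument of the logarithm on the left of (5). The function $y\mapsto\ln(c+se^y)$ is convex and increasing, so
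$$\mathbb E\ln(c+sY)\ge\ln\Big(c+s\big(\tfrac{x_1+x_2}2\big)^{3/2}\Big).$$
Thus replacing two of the $x_a$ by their average cannot increase $\mathbb E\ln\langle v|A|v\rangle$. Repeatedly averaging the largest and the smallest converges to the constant vector with entries $\operatorname{tr}A^{2/3}$. This proves the case $n=1$.

*Induction.* Put $X=A^{2/3}$ and fix $v'=v_2\otimes\dots\otimes v_n$. Let $\{|a\rangle\}$ be an eigenbasis of the operator $A'=\langle v'|A|v'\rangle$ on $H_1$, and let $X_a=\langle a|X|a\rangle$.

The function $x^{3/2}$ is operator convex [15, Ch. V], which has two consequences. First, $\langle a|X^{3/2}|a\rangle\ge X_a^{3/2}$. Second, $\nu(Y)=\langle v'|Y^{3/2}|v'\rangle^{2/3}$ is convex on positive definite $Y$, since it is homogeneous of degree one and has convex sublevel sets. Therefore
$$\operatorname{tr}A'^{2/3}\ge\frac1{\dim H_1}\sum_a\nu(X_a)\ge\nu(\operatorname{tr}_1X).$$
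The case $n=1$ now gives $\mathbb E_{v_1}\ln\langle v|A|v\rangle\ge\ln\langle v'|(\operatorname{tr}_1X)^{3/2}|v'\rangle$. Apply the induction hypothesis to $(\operatorname{tr}_1X)^{3/2}$. ∎

For a POVM $T$ on $H$ and $0<\epsilon\le\frac12$, put $a_y=\operatorname{Tr}T_y\omega$ and $b_y=\operatorname{Tr}T_y\pi_{\chi,\epsilon}$. Omitting zero elements, define
$$\Phi_p(T,\chi,\epsilon)=\sum_ya_y(a_y/b_y)^p.$$
The quantity $\Phi_1$ controls the Fisher information about $\epsilon$. It satisfies $1\le\Phi_1\le1/\epsilon$, and $\Phi_p^{1/p}$ is nondecreasing in $p$.

For a Borel set $U\subseteq\mathbb P$, let
$$I_p(U,\epsilon)=\sup_{\Sigma,\zeta}\int_{\Sigma\cap U}\Big(\frac2{\varrho(\chi,\zeta)^2+\epsilon}\Big)^pd\chi,$$
where $\zeta\in\mathbb P$ and $\Sigma$ ranges over $p$-dimensional projective subspaces. Refining $T$ into rank-one elements can only increase $\Phi_p$, because $a^{p+1}/b^p$ is subadditive. An element proportional to $|\zeta\rangle\langle\zeta|$ has $a_y/b_y\le2/(\varrho(\chi,\zeta)^2+\epsilon)$. Hence, for every $T$ and every such $\Sigma$,
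$$\int_{\Sigma\cap U}\Phi_p(T,\chi,\epsilon)\,d\chi\le I_p(U,\epsilon).\tag{6}$$

**Lemma III.2** (Sensitivity Lemma). *Let $k\ge3$. For $i=1,\dots,n$, let $M^{(i)}$ be a POVM on $H^{\otimes n}$, let $0<\epsilon_i\le\frac12$, and let $U_i\subseteq\mathbb P$ be Borel. For $\chi^n\in\mathbb P^n$, let $T^{i}$ be the POVM that $M^{(i)}$ induces on system $i$ when each other system $i'$ is in the state $\pi_{\chi_{i'}}$. Put $J_i(\chi^n)=\Phi_1(T^i,\chi_i,\epsilon_i)$. Then*
$$\int_{U_1\times\dots\times U_n}\prod_{i=1}^nJ_i(\chi^n)^p\,d\chi^n\le\prod_{i=1}^nI_p(U_i,\epsilon_i)\tag{7}$$
*holds with $p=k$. If all $M^{(i)}$ are product POVMs, it also holds with $p=k+1$.*

*Proof.* For product POVMs, $J_i$ equals $\Phi_1$ of the $i$-th factor of $M^{(i)}$, and so depends only on $\chi_i$. Use $\Phi_1^p\le\Phi_p$ and (6) with $\Sigma=\mathbb P$.

In general, fix $\chi^n$ and draw independent uniform unit vectors $v_{i}\in\chi_{i}^\perp$, so that $\mathbb E|v_i\rangle\langle v_i|=\pi_{\chi_i}$. Let $T^{i,v}$ be the POVM induced on system $i$ when the other systems are in the pure states $v_{i'}$. We claim
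$$\mathbb E_v\ln\Phi_k(T^{i,v},\chi_i,\epsilon_i)\ge k\ln J_i.\tag{8}$$

Let $a_y,b_y$ be the probabilities belonging to $T^i$, and let $a_y^v,b_y^v$ be those belonging to $T^{i,v}$. Discard outcomes with $a_y=0$, for which all four vanish. Put $w_y=a_y/b_y$.

Inserting $\omega$ in system $i$ and compressing defines a POVM $(A_y)$ on $\bigotimes_{i'\ne i}\chi_{i'}^\perp$. Its expectation in the product of the $v_{i'}$ is $a_y^v$, and $\operatorname{tr}A_y=a_y$. Let $A=\sum_yw_y^{3/2}A_y$. Each eigenvalue of $A$ is a convex combination of the numbers $w_y^{3/2}$, with the corresponding diagonal entries of the $A_y$ as weights. Concavity of $x^{2/3}$ therefore gives
$$\operatorname{tr}A^{2/3}\ge\sum_yw_ya_y=J_i.$$
Lemma III.1 and Jensen's inequality yield, respectively,
$$\mathbb E\ln\sum_yw_y^{3/2}a_y^v\ge\tfrac32\ln J_i,\qquad\mathbb E\ln\sum_yw_y^2b_y^v\le\ln\sum_yw_y^2b_y=\ln J_i.$$
By Hölder's inequality,
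$$\Big(\sum_yw_y^{3/2}a^v_y\Big)^4\le\Big(\sum_yw_y^2b_y^v\Big)^3\,\Phi_3(T^{i,v},\chi_i,\epsilon_i).$$
Thus $\mathbb E\ln\Phi_3\ge6\ln J_i-3\ln J_i=3\ln J_i$. Since $\Phi_k\ge\Phi_3^{k/3}$, we obtain (8).

Summing (8) over $i$ and applying Jensen's inequality gives
$$\prod_iJ_i^k\le\mathbb E_v\prod_i\Phi_k(T^{i,v},\chi_i,\epsilon_i).$$
Now let $\chi^n$ be uniform and condition on $v_1,\dots,v_n$. Then all POVMs $T^{i,v}$ are fixed, and the $\chi_i$ are independent and uniform on the hyperplanes $v_i^\perp$. The integral over $U_1\times\dots\times U_n$ factorizes, and (6) bounds each factor. ∎

The proof loses one complex dimension per system compared with product measurements. The codes in Section V show that this loss is real.

## IV. Identification with simultaneous decoders

All our codes come from the following classical lemma. Its layers and linear tests follow the idea of [6], [7]. We give a proof that applies to arbitrary separated sets of distributions.

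**Lemma IV.1.** *Fix a finite set $\mathcal Y$ and constants $0<\alpha<\frac12$ and $0<t<1$. Let $\mathcal Q$ be a set of distributions on $\mathcal Y$, possibly depending on $n$, with pairwise distances $h\gtrsim n^{-\alpha}$. Then the channel with letters $\mathcal Q$ has DI codes of length $n$ with errors $o(1)$ and size at least $|\mathcal Q|^{(1-t)n}2^{-O(n)}$.*

*Proof.* Choose $\beta\in(\alpha,\frac12)$ and an integer $L$ with $2\beta(1+3/L)<1$. Put $\theta=n^{-\beta/L}$ and $\tau=t/L$.

For $0\le r\le L$, let $c^r_P(y)$ be the least positive multiple of $\theta^r$ that is at least $\sqrt{P(y)}$. Then $c^0_P\equiv1$, and for large $n$ the vector $c_P^L$ determines $P\in\mathcal Q$. Define
$$\phi^r_P(y)=\frac{P(y)-c_P^r(y)^2}{c^r_P(y)},\qquad\text{so that}\quad|\phi^r_P(y)|\le2\theta^r.$$

Keeping a constant fraction of $\mathcal Q$, we may assume that the parity of each integer $c^r_P(y)/\theta^r$ is independent of $P$. Suppose $c^r_P=c^r_Q$ but $c_P^{r+1}(y)\ne c_Q^{r+1}(y)$. Then $|\sqrt{P(y)}-\sqrt{Q(y)}|\ge\theta^{r+1}$. The larger square root $x$ satisfies $c_P^r(y)\le x+\theta^r\le2x/\theta$. Consequently
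$$|\phi^r_P(y)-\phi^r_Q(y)|\ge\tfrac12\theta^{r+2}.\tag{9}$$

Extend $c^r$ and $\phi^r$ letterwise to words $u\in\mathcal Q^n$. For each $r\ge1$, colour the words $c_u^r$ so that distinct words of equal colour differ in more than $\tau n$ positions. A greedy colouring needs at most $2^n|\mathcal Q|^{\tau n}$ colours. Take as the code a largest set of words on which all these colours, and all the integers $\lfloor\|\phi_u^r\|_2^2\rfloor$, are constant. It has the asserted size.

To test for $u$, compute for $0\le r<L$ the statistics
$$Z_r=\sum_i\frac{\phi^r_{u_i}(Y_i)}{c^r_{u_i}(Y_i)}.$$
Accept if $|Z_r-\mathbb E_uZ_r|\le\Delta_r:=\tau n\theta^{2r+4}/20$ for all $r$. Note that $\Delta_r\to\infty$.

If the sent word $u'$ has $c_{u'}^r=c_u^r$, then $u'_i(y)\le c^r_{u_i}(y)^2$. Hence $\operatorname{Var}Z_r\le\|\phi_u^r\|_2^2\lesssim n\theta^{2r}$. By Chebyshev's inequality, $Z_r$ deviates from its mean by $\Delta_r$ or more with probability $O(1/(n\theta^{2L+6}))=o(1)$. Taking $u'=u$ bounds the first error.

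For $u'\ne u$, let $r+1$ be the first layer at which $c_u$ and $c_{u'}$ differ. By (9) and the colouring, $\|\phi_u^r-\phi_{u'}^r\|_2^2\ge5\Delta_r$. Therefore
$$\mathbb E_{u'}Z_r-\mathbb E_uZ_r=\langle\phi_{u'}^r-\phi_u^r,\phi_u^r\rangle\le\tfrac12(1-5\Delta_r)\le-2\Delta_r.$$
The same deviation bound now controls the second error. ∎

**Corollary IV.2.** *Fix a block length $K$ and a finite outcome set. Suppose that for every small $\delta$ there are a POVM on $B^K$ with that outcome set and $\gtrsim\delta^{-2K\kappa}$ words in $\mathcal X^K$ whose outcome distributions have pairwise distances $h\gtrsim\delta$. Then $\dot C^{\rm sim}_{\rm DI}\ge\kappa$. If $K=1$, then $\dot C^{\rm prod}_{\rm DI}\ge\kappa$.*

*Proof.* Measure each of $n'=\lfloor n/K\rfloor$ blocks with the POVM for $\delta=n'^{-\alpha}$. Lemma IV.1 gives the rate $2\alpha(1-t)\kappa$. Let $\alpha\to\frac12$ and $t\to0$. ∎

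**Theorem IV.3.** *For every cq-channel with finite-dimensional output and every POVM $T$ on $B$,*
$$\dot C^{\rm prod}_{\rm DI}\ge\tfrac12\underline d_M\Big(\sqrt{\widehat{\mathcal X}}\Big).$$
*In particular $\dot C^{\rm prod}_{\rm DI}\ge\frac12\underline d_M(\widetilde{\mathcal X})\ge\frac14d$, and (1) holds.*

*Proof.* The first claim is Corollary IV.2 with $K=1$. For the second, take $T=T^0$ and use (4). The inequality $h^2\le\|\cdot\|_1$ gives $\underline d_M(\widetilde{\mathcal X})\ge d/2$. The upper bound in (1) is Theorem I.2. ∎

## V. Extremal example: three different capacities

Fix integers $k\ge3$ and $m\ge1$, and put $\mu=m/(2k)$ and $B=\mathbb C^m\otimes H$. For $e\in[0,\frac12]^m$ let
$$\mathcal N_e(\rho)=\frac1m\sum_{f=1}^m|f\rangle\langle f|\otimes\big[(1-e_f)\rho+e_f\operatorname{Tr}(\rho)\,\omega\big],\qquad W_{\chi,e}=\mathcal N_e(\pi_\chi).$$
We call $\chi$ the *direction*, $e$ the *noise vector*, and $f$ the *flag*.

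The input letters come in levels $j=1,2,\dots$, with parameters
$$q=2^j,\qquad\gamma=q^{-k},\qquad\epsilon=(q\gamma)^2=\gamma^{2-2/k}\le\tfrac1{16}.$$
Let $F_j$ be a maximal $\gamma$-separated subset of $\mathbb P$. For $s\in\{1,2,4,\dots,q\}$ let
$$G_j(s)=\epsilon\cdot\{1,1+\tfrac1s,1+\tfrac2s,\dots,2\}^m.$$
The letters of level $j$ are the pairs $(\chi,e)\in F_j\times G_j(q)$, with outputs $W_{\chi,e}$. Note that
$$|F_j|\asymp\gamma^{-2k-2},\qquad|G_j(q)|\asymp\gamma^{-2\mu}.$$

**Theorem V.1.** *For this channel, $\sqrt{\widetilde{\mathcal X}}$ has lower and upper Minkowski dimension $2(k+1+\mu)$, and the three capacities are given by (2). In each case, $\log N/(n\log n)$ for the largest codes converges to the capacity for all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.*

We use two elementary estimates:
$$h(W_{\chi,e},W_{\chi',e'})\lesssim\varrho(\chi,\chi')+\|\sqrt e-\sqrt{e'}\|_2,\tag{10}$$
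$$\|W_{\chi,e}-W_{\chi',e'}\|_1\gtrsim\varrho(\chi,\chi').\tag{11}$$
The first follows from the spectral decomposition of $\pi_{\chi,e_f}$. For the second, trace out the flag. The result is $\omega+t(\pi_\chi-\omega)$ with $t\ge\frac12$, and $\|\pi_\chi-\omega\|_2$ does not depend on $\chi$.

### A. Converse for simultaneous and product codes

Consider a code of size $N$ with common POVM $M$ and $\lambda:=1-\lambda_1-\lambda_2>0$. Put $p=k$ for a simultaneous code and $p=k+1$ for a product code. We prove
$$\log N\le\Big(k+1+\max\{0,\mu-p+\tfrac pk\}+o(1)\Big)n\log n,\tag{12}$$
which gives the first two upper bounds in (2). The outcome distributions of distinct messages have total variation distance at least $\lambda$. Set $\delta=n^{-1/2}/\log n$.

**Step 1: fixing levels and spreading directions.** Let $j_0=O(\log n)$ be the first level with $\epsilon\le\delta^2$. Replace each letter of higher level by a letter of level $j_0$ whose direction is within $\delta$ of the original. By (10) and (3), every output changes by $O(\sqrt n\,\delta)=o(1)$ in trace norm.

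Next keep $N'\ge N/j_0^n$ messages with the same sequence of levels $j_1,\dots,j_n$. Write $q_i,\gamma_i,\epsilon_i$ for the parameters at position $i$. Let $U_i$ be the closed $\delta$-neighbourhood of $F_{j_i}$, and put $U=\prod_iU_i$.

For $\chi^n\in\mathbb P^n$, let $\mathcal C(\chi^n)$ be the set of retained messages whose direction at every position $i$ is within $\delta$ of $\chi_i$. Then
$$\int_U|\mathcal C(\chi^n)|\,d\chi^n=N'\delta^{2(k+1)n}.\tag{13}$$
For fixed $\chi^n$ and a sequence $e=(e_1,\dots,e_n)$ of noise vectors, write $P_e=M(\bigotimes_iW_{\chi_i,e_i})$. By (10) and (3) again, the distributions $P_e$ for the noise sequences of the messages in $\mathcal C(\chi^n)$ have pairwise distance at least $\lambda-o(1)$.

**Step 2: rounding the noise.** A *configuration* $(s,e)$ consists of numbers $s_i\in\{1,2,4,\dots,q_i\}$ and vectors $e_i\in G_{j_i}(s_i)$. For each $i$ it defines a POVM $M^{(i)}$ on $H^{\otimes n}$ as follows. Apply $\mathcal N_{e_{i'}}$ at every position $i'\ne i$, attach a uniformly random flag $f$ at position $i$, measure $M$, and report $f$ together with the outcome $y$.

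This POVM does not depend on $\chi^n$, and it is a product POVM if $M$ is. Let $J_i(\chi^n,e)$ be the quantity in Lemma III.2, with parameter $\epsilon_i$. Put
$$t_i(1)=1,\qquad t_i(s)=(\delta s/\epsilon_i)^2\quad(s>1).$$
Call the configuration *frozen at $\chi^n$* if $J_i(\chi^n,e)\ge t_i(s_i)$ for every $i$. We claim that, for large $n$,
$$|\mathcal C(\chi^n)|\le\#\{\text{configurations frozen at }\chi^n\}.\tag{14}$$

Start from the noise sequence $e^0$ of a message, with $s_i=q_i$. While the configuration is not frozen, choose the first $i$ with $J_i<t_i(s_i)$. Since $J_i\ge1$, we have $s_i>1$. Move each coordinate of $e_i$ that is not on the grid $G_{j_i}(s_i/2)$ by $\pm\epsilon_i/s_i$, with equal probabilities, and then halve $s_i$. This process stops after at most $nj_0$ steps.

Consider one step $e\to e'$. Since $P_e$ is affine in $e_i$, we have $\mathbb EP_{e'}=P_e$. Let $a_{fy}$ and $c_{fy}$ be the outcome probabilities of $M^{(i)}$ when position $i$ holds $\omega$ and $\pi_{\chi_i}$, respectively, and the other positions hold $\pi_{\chi_{i'}}$. Then $P_e$ is the $y$-marginal of
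$$(1-e_{i,f})c_{fy}+e_{i,f}a_{fy}.$$
This expression is at least half of $b_{fy}=(1-\epsilon_i)c_{fy}+\epsilon_ia_{fy}$. Also $|a_{fy}-c_{fy}|\le a_{fy}$, because $\pi_\chi\le2\omega$. Data processing and the chi-squared bound on relative entropy (in nats) give
$$D(P_{e'}\|P_e)\le2\Big(\frac{\epsilon_i}{s_i}\Big)^2\sum_{f,y}\frac{a_{fy}^2}{b_{fy}}=2\Big(\frac{\epsilon_i}{s_i}\Big)^2J_i\le2\delta^2.$$
Because $\mathbb EP_{e'}=P_e$, we have the identity
$$\mathbb ED(P_{e'}\|P_{e^0})=D(P_e\|P_{e^0})+\mathbb ED(P_{e'}\|P_e).$$
The final, frozen configuration therefore has expected divergence from $P_{e^0}$ at most $2nj_0\delta^2=O(1/\log n)$.

By Pinsker's inequality, every message in $\mathcal C(\chi^n)$ has a frozen configuration whose distribution is within $o(1)$ of its own. Distinct messages must receive distinct configurations. This proves (14).

**Step 3: a volume estimate.** Drop the index $i$, and put $\bar\gamma=\max\{\gamma,\delta\}$. For the $\delta$-neighbourhood $U'$ of $F_j$, with $j\le j_0$, we claim
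$$I_p(U',\epsilon)\lesssim(\delta/\bar\gamma)^{2p}\log n.\tag{15}$$
It suffices to show that, in any $p$-dimensional $\Sigma$, the part of $U'$ within distance $R\ge\gamma$ of a point $\zeta$ has measure $\lesssim R^{2p}(\delta/\bar\gamma)^{2p}$. Summing over the $O(\log n)$ dyadic radii $R\ge\sqrt\epsilon\ge\gamma$ then gives (15).

If $\delta>\gamma/4$, use that this part has diameter at most $2R$. If $\delta\le\gamma/4$, the $\delta$-balls around points of $F_j$ are at least $\gamma/2$ apart. Comparing volumes in $\Sigma$, at most $O((R/\gamma)^{2p})$ of them meet the part in question. Each contributes measure at most $(2\delta)^{2p}$. This proves (15).

**Step 4: counting.** Fix a configuration. By Markov's inequality, Lemma III.2 and (15), the set of $\chi^n\in U$ at which it is frozen has measure at most
$$\prod_iO(\log n)\,(\delta/\bar\gamma_i)^{2p}\,t_i(s_i)^{-p}.$$
This set is empty if $t_i(s_i)>1/\epsilon_i$ for some $i$, because $J_i\le1/\epsilon_i$.

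Sum over configurations. The resulting bound factorizes over positions. At one position there are $O(\log n)$ values of $s$, each with $(s+1)^m$ noise vectors. Apart from logarithmic factors, $s=1$ contributes $O(1)$, and each $s>1$ contributes
$$O\big(s^{m-2p}(\epsilon/\bar\gamma)^{2p}\big).\tag{16}$$
Only values $s\le q=\sqrt\epsilon/\gamma$ with $s\le\sqrt\epsilon/\delta$ matter. Since $\sqrt\epsilon\le\bar\gamma^{1-1/k}$, we have
$$s\le\bar\gamma^{-1/k},\qquad\epsilon/\bar\gamma\le\bar\gamma^{1-2/k}\le1.$$
If $m\le2p$, then (16) is $O(1)$. Otherwise it is $O\big(\bar\gamma^{-2(\mu-p+p/k)}\big)$. Using $\delta\le\bar\gamma\le1$ together with (13) and (14), we get
$$N\delta^{2(k+1)n}\le(\log n)^{O(n)}\,\delta^{-2n\max\{0,\,\mu-p+p/k\}}.$$
As $2\log(1/\delta)=(1+o(1))\log n$, this is (12).

### B. Product codes

Each construction below uses a single level $j$. The values of $\gamma$ form a geometric sequence, so it suffices to verify Corollary IV.2 for $\delta=\gamma$ and large $j$. By (4) and (11), the POVM $T^0$ separates any two letters of this level with different directions by $h\gtrsim\gamma$.

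Taking all of $F_j$ with one fixed noise vector gives $\dot C^{\rm prod}_{\rm DI}\ge k+1$.

For the other term, fix $\zeta\in\mathbb P$. Use all noise vectors, but only the directions within $\sqrt\epsilon=q\gamma$ of $\zeta$. Since $F_j$ is a $\gamma$-net, there are $\gtrsim q^{2k+2}=\gamma^{-2-2/k}$ such directions. With probability $\frac12$ measure $T^0$. Otherwise measure the flag and test for $\zeta$. A positive test with flag $f$ has probability
$$\frac1{2m}\Big[(1-e_f)\frac{\varrho(\chi,\zeta)^2}{k+1}+\frac{e_f}{k+2}\Big].$$
This is $O(\epsilon)$, and its slope in $e_f$ is bounded below. Letters with equal directions and different noise vectors are thus separated by $h\gtrsim(\epsilon/q)/\sqrt\epsilon=\gamma$. Hence $\dot C^{\rm prod}_{\rm DI}\ge\mu+1+1/k$.

### C. Collective codes

It remains to reach $\mu+2$ with a simultaneous code. We leave one complex coordinate of the direction free and impose a few parity checks on it.

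Fix a basis $|0\rangle,\dots,|k+1\rangle$ of $H$. Use the directions in $F_j$ of the form
$$\chi\propto-\bar z|0\rangle+|1\rangle+w,\qquad|z|\le1,\quad w\perp|0\rangle,|1\rangle,\quad\|w\|\le\sqrt\epsilon.$$
Since $F_j$ is a $\gamma$-net and $\gamma/\sqrt\epsilon\to0$, their number is $\gtrsim\epsilon^k\gamma^{-2k-2}=\gamma^{-4}$.

Write the compression of $\pi_{\chi,x}$ to the span of $|0\rangle,|1\rangle$ as
$$g\begin{pmatrix}1&\bar Z\\Z&|Z|^2+V\end{pmatrix}.$$
The functions $g,Z,V$ are smooth in $(z,\|w\|^2,x)$. At $w=0$ and $x=0$, direct computation gives
$$g=\frac1{(k+1)(1+|z|^2)},\qquad Z=z,\qquad V=0,\qquad\partial_xV=\frac1{(k+1)(k+2)g^2}.$$
Hence, uniformly for $x\in[\epsilon,2\epsilon]$ and large $j$,
$$g\asymp1,\quad Z=z+O(\epsilon),\quad V=O(\epsilon),\quad\partial_xV\asymp1,\quad\partial_xg,\ \partial_xZ=O(1).\tag{17}$$

Fix $L$, and arrange $K=L^2$ letters in a square array indexed by $(a,b)$. Keep only those direction arrays for which the row sums and column sums of $(z_{ab})$ are within $\sqrt\epsilon$ of prescribed numbers $r_a$ and $c_b$. By the pigeonhole principle, a suitable bounded choice of these numbers retains a fraction $\gtrsim\epsilon^{2L}\ge\gamma^{4L}$. Allowing all noise vectors, we have
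$$\gtrsim\gamma^{-(4+2\mu)L^2+4L}\tag{18}$$
words.

Let $|\mathbf 0\rangle=|0\rangle^{\otimes K}$, and let $|1_{ab}\rangle$ have $|1\rangle$ at position $(a,b)$ and $|0\rangle$ elsewhere. Define
$$\langle R_a|=\sum_b\langle1_{ab}|-r_a\langle\mathbf 0|,\qquad\langle C_b|=\sum_a\langle1_{ab}|-c_b\langle\mathbf 0|.$$
Our POVM consists of the elements of $\frac12(T^0)^{\otimes K}$, a small constant multiple of each operator
$$|f\rangle\langle f|^{\otimes K}\otimes|R_a\pm C_b\rangle\langle R_a\pm C_b|,$$
and one element completing the sum to $\mathbb 1$. Its outcome set does not depend on $j$. Its first part separates words with different direction arrays by $h\gtrsim\gamma$.

All flags equal $f$ with probability $m^{-K}$. In that event, let $\Omega$ be the state on $H^{\otimes K}$. Put $\bar g=\prod_{a,b}g_{ab}$, and let
$$\xi_a=\sum_bZ_{ab}-r_a,\qquad\eta_b=\sum_aZ_{ab}-c_b.$$
Both are $O(\sqrt\epsilon)$. Multiplying matrix entries gives
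$$\langle R_a|\Omega|C_b\rangle=\bar g\,(\xi_a\bar\eta_b+V_{ab}),\tag{19}$$
and similarly $\langle R_a|\Omega|R_a\rangle=O(\epsilon)$ and $\langle C_b|\Omega|C_b\rangle=O(\epsilon)$.

Take two distinct words with the same directions. Let $\Delta\ge\epsilon/q$ be the largest difference between their noise coordinates, attained at position $(a,b)$ and flag $f$. By (17), $V_{ab}$ changes by $\asymp\Delta$ in absolute value. The changes of $\bar g$, $\xi_a$ and $\eta_b$ affect (19) by only $O(\sqrt\epsilon\,\Delta)$. So the real part of (19) changes by $\gtrsim\Delta$.

By polarization, one of the two outcomes $R_a\pm C_b$ changes its probability by $\gtrsim\Delta$. Both probabilities are $O(\epsilon)$, so the words are separated by $h\gtrsim\Delta/\sqrt\epsilon\ge\gamma$. Corollary IV.2 and (18) give the rate $\mu+2-2/L$. Letting $L\to\infty$ proves $\dot C^{\rm sim}_{\rm DI}\ge\mu+2$.

### D. Unrestricted codes and the dimension

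Choose $\frac38<\alpha<\frac12$ and a level with $\gamma\asymp n^{-\alpha}$. A message is a pair of words $\chi^n\in F_j^n$ and $e^n\in G_j(q)^n$, each taken from its own code.

The tester flips a fair coin at each position $i$. On heads it measures $T^0$. On tails it measures the flag and tests for the direction $\chi_i$ of the queried message. This produces two records, each erased at the positions used by the other.

For the first record, setting all noise vectors to zero changes the distribution by $O(\sqrt n\,\epsilon)=o(1)$. Here we used (3), (4) and $\epsilon\le\gamma^{4/3}$. Lemma IV.1 therefore gives a direction code of rate $(1-t)\alpha(2k+2)$ that works for every noise sequence.

Suppose the queried directions are correct. In the second record, a positive test with flag $f$ then has probability $e_f/(2m(k+2))$, and the distribution does not depend on the directions. Distinct noise vectors are separated by $h\gtrsim\sqrt\epsilon/q=\gamma$. Lemma IV.1 gives a noise code of rate $(1-t)\alpha\cdot2\mu$.

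Accept if both tests accept. Wrong directions are rejected by the first test. Correct directions with a wrong noise word are rejected by the second. Letting $\alpha\to\frac12$ and $t\to0$ yields $\dot C_{\rm DI}\ge k+1+\mu$.

Finally we cover $\sqrt{\widetilde{\mathcal X}}$ at a scale $\delta$. The levels with $\gamma\ge\delta$ contain $O(\delta^{-2k-2-2\mu})$ letters in total. In all other levels, $\sqrt e\in[0,\sqrt2\,\delta^{1-1/k}]^m$. By (10), these levels are covered by $O(\delta^{-2k-2}\delta^{-m/k})$ balls of radius $\delta$. Thus
$$\overline d_M\Big(\sqrt{\widetilde{\mathcal X}}\Big)\le2(k+1+\mu).$$
Theorem I.2 and the code just constructed now determine both dimensions and $\dot C_{\rm DI}$, with the strong converse. This completes the proof of Theorem V.1. ∎

**Corollary V.2.** *Over all cq-channels with finite-dimensional output and $d>0$,*
$$\inf_W\frac{\dot C^{\rm sim}_{\rm DI}(W)}{d}=\frac14,\qquad\sup_W\frac{\dot C_{\rm DI}(W)}{\dot C^{\rm sim}_{\rm DI}(W)}=2.$$
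*Moreover, for the channels of Theorem V.1 with $\mu>k-1$, every POVM $T$ on $B$ satisfies*
$$\tfrac12\,\underline d_M\Big(\sqrt{\widehat{\mathcal X}}\Big)\le\dot C^{\rm prod}_{\rm DI}<\dot C^{\rm sim}_{\rm DI}<\dot C_{\rm DI}=\tfrac12d.$$

*Proof.* The ratios are bounded by (1). For $m=2k(k-1)$, Theorem V.1 gives $d=4k$, $\dot C^{\rm sim}_{\rm DI}=k+1$ and $\dot C_{\rm DI}=2k$. Let $k\to\infty$. The last chain follows from Theorem IV.3 and (2). ∎

## VI. Conclusions and discussion

The lower bound $d/4$ of [1] does not need incompatible tests, and for simultaneous decoders its constant cannot be raised uniformly in the output dimension. Simultaneity costs at most a factor of two, and it can cost arbitrarily close to that.

The examples also answer the three questions of [1]. The measured dimension can stay below $d$ for every single-system POVM: when $\mu=k-1$, it is at most $2k+2$ while $d=4k$. The simultaneous capacity can be strictly smaller than the unrestricted one. Finally, the natural converse $\dot C^{\rm sim}_{\rm DI}\le\frac12\sup_T\underline d_M\big(\sqrt{\widehat{\mathcal X}}\big)$ is false, because parity checks let a collective measurement resolve small eigenvalues whose eigenvectors it does not know.

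We do not have a formula for the simultaneous capacity of a general channel. Our extremal channels have output dimension $2k(k-1)(k+2)$, and the best constant in a fixed dimension is left open. So is the question whether some channel satisfies $\dot C^{\rm sim}_{\rm DI}=d/4>0$ exactly.
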